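# Worst-Case Limits of Versatile Publishing for Count Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Versatile publishing, due to Jin, Zhang, Zhang and Das, enforces multiple privacy rules by releasing sub-tables in Guardian Normal Form (GNF). Its authors left open how to defend against an adversary who knows functional dependencies (FDs). We show that, in the worst case for count queries, no defense beats attribute deletion by more than a constant factor. This holds for every set of $\ell$-diversity rules, every workload of marginals on at least two attributes, and every mechanism and estimator. The adversary has the uniform prior on tables satisfying the FDs, and the bound is asymptotic, with the number of rows linear in the domain size. In one family, FDs raise the optimal error from $0$ to essentially $1-1/\ell$.

Without FDs, and for estimates that themselves satisfy the rules, the best GNF decomposition is within a factor $O(1+\log_\ell\sigma)$ of the optimal worst-case error, where $\sigma$ is the number of sensitive attributes. This factor is tight for GNF with bucketization.

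**Keywords:** Versatile publishing, Guardian normal form, Functional dependencies, Lower bounds

## 1. INTRODUCTION

A data publisher must often hide some associations in a microdata table while reporting others. Consider a hospital holding Table 1. It must enforce the rule ward $\nrightarrow$ diagnosis, and its analysts want counts over (ward, physician) and over (diagnosis, drug).

**Table 1: A microdata table of twelve patients**

| ward | physician | diagnosis | drug | copies |
|---|---|---|---|---|
| W1 | Ames | flu | x | 3 |
| W1 | Bose | flu | y | 1 |
| W2 | Ames | HIV | x | 1 |
| W2 | Bose | HIV | y | 1 |
| W2 | Chen | HIV | z | 2 |
| W3 | Bose | asthma | y | 2 |
| W3 | Chen | asthma | z | 2 |

The framework of Jin et al. [11] suggests publishing these two projections. They share no attribute, so they are in GNF, and they answer the analysts' queries exactly.

### 1.1 Motivation

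Suppose an adversary knows that wards correspond one-to-one to diagnoses, and physicians to drugs, but knows neither correspondence. Every value occurs four times, so single columns do not help. However, the wards split among physicians as $(3,1)$, $(1,1,2)$ and $(2,2)$, and the diagnoses split among drugs in the same patterns. Matching the patterns reveals the diagnosis in every ward.

Jin et al. found a disclosure through an FD and unequal single-column counts, and posed the defense against FDs as an open problem [11, §3]. Table 1 shows that equalizing those counts is not enough. One might hope that a little noise would be.

### 1.2 The Best Achievable Error: Two Questions

We ask how accurate any mechanism can be when the adversary knows FDs, and how far GNF is from optimal when the adversary knows none. The answers involve two simple strategies.

- **Cutting** partitions the attributes into sub-tables, none containing attributes from opposite sides of a rule. Let Cut be the least fraction of the workload that it loses.
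- **Deleting** publishes just one such sub-table and discards the other attributes. Let Del be the least fraction that it loses.

Always $\mathrm{Cut}\le\mathrm{Del}$, and Del can be close to 1 when Cut is 0.

### 1.3 Challenges to a Lower Bound

An attack on one release format is insufficient. A mechanism could add decoy rows, relabel values, or report different rows in different sub-tables. It could also adapt to the FDs and sacrifice only the marginals that they endanger. We need an argument that ignores the form of the output, and one set of FDs that endangers enough of the workload.

### 1.4 Outline of Technical Results

We compare the true table with a second table drawn from the adversary's posterior. Accuracy makes their marginals overlap. Typical marginals are sparse random graphs with almost no symmetry, so overlaps in two marginals must come from the same rows. This conflicts with privacy. A random choice of FDs turns these pairwise obstructions into a bound in terms of Del.

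Without FDs, we round any rule-satisfying estimate of the diagonal table into a GNF decomposition. A hypercube workload shows that the rounding loss is necessary.

### 1.5 Summary of Contributions

All results are in the model of §2.

- With FDs, the optimal worst-case error lies between $\mathrm{Del}/80-o(1)$ and Del, for a growing domain size $d$ and $n=Dd$ rows with fixed $D\ge120$ (Theorem 3.1).
- In the same regime, some instances with $\mathrm{Cut}=0$ have optimal error arbitrarily close to $1-1/\ell$ (Theorem 3.2).
- Without FDs, rule-satisfying estimates improve on the best bucketized GNF by a factor of at most $O(1+\log_\ell\sigma)$ in worst-case error, and this is tight (Theorems 4.1 and 4.2).

We treat FDs in §3 and their absence in §4. Related work and conclusions follow in §5 and §6.

## 2. PRIVACY AND UTILITY

### 2.1 Notations

A table $T=(t_1,\dots,t_n)$ has attribute set $\mathcal A$, and each attribute has domain $[d]=\{0,\dots,d-1\}$. Let $p_T$ be the distribution of a uniformly random row, and $p_T^W$ its marginal on $W\subseteq\mathcal A$. Fix an integer $\ell\ge2$. A table is *spread* if no value occurs more than $n/(2\ell)$ times in any column.

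### 2.2 Privacy Guarantee

Let $\mathcal R$ be a nonempty set of rules $Q\nrightarrow S$, where $\emptyset\neq Q\subseteq\mathcal A$ and $S\in\mathcal A\setminus Q$. Let $\sigma$ be the number of distinct right-hand sides. A distribution $q$ on rows *satisfies* the rule if
$$q(Q=u,\ S=s)\le q(Q=u)/\ell\qquad\text{for all }u,s.$$
This condition is preserved under mixtures. By summation, it implies
$$q\big(S=f(A)\big)\le1/\ell\qquad\text{for every }A\in Q\text{ and every function }f.\tag{1}$$

Two attributes *conflict* if they lie on opposite sides of a rule, as in the graph of [11, §5.4]. A set with no such pair is *conflict-free*.

A *mechanism* $M$ is a publicly known randomized map from tables to a countable set of outputs. An adversary who knows a set $\Sigma$ of FDs has the uniform prior on the $n$-row tables satisfying $\Sigma$.

**DEFINITION 1.** (Safety) *$M$ is $\Sigma$-safe if, for every output $y$ that it can produce on a spread table satisfying $\Sigma$, the posterior distribution of each row given $y$ satisfies all rules.*

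The average of these $n$ posteriors is the *belief* $b_y$. It then satisfies all rules too.

### 2.3 Utility Measure

A *workload* is a family of attribute sets $W$, each of size at least two, with weights $\omega_W\ge0$ summing to 1. An *estimator* computes from $y$ a distribution $q^W$ for each $W$. The *error* is
$$\sum_W\omega_W\,\|p_T^W-q^W\|,$$
where $\|\cdot\|$ is total variation distance. Each distance is the largest error of a COUNT query on $W$, divided by $n$. The *worst-case error* is the maximum expected error over spread tables satisfying $\Sigma$.

This measure differs from the KL-divergence and the average relative error used in [11]. Appendix B extends the main theorem to the worst query of the conjunctive form used there.

**DEFINITION 2.** (Deletion and Cut Costs)
$$\mathrm{Del}=\min_K\sum_{W\not\subseteq K}\omega_W,\qquad \mathrm{Cut}=\min_{\mathcal P}\sum_{W\text{ split by }\mathcal P}\omega_W.$$
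*Here $K$ ranges over conflict-free sets, and $\mathcal P$ over partitions of $\mathcal A$ into conflict-free classes. A set is split if no class contains it.*

## 3. PUBLISHING UNDER FUNCTIONAL DEPENDENCIES

In the lower bounds of this section, $n=Dd$ for a fixed integer $D\ge120$. Terms $o(1)$ vanish as $d\to\infty$ with the rules, workload, $\ell$ and $D$ fixed, uniformly over mechanisms and estimators.

**THEOREM 3.1.** (Near-Optimality of Deletion) *For every rule set and workload:*

*(i) One mechanism is $\Sigma$-safe for all $\Sigma$ and has error at most $\mathrm{Del}$ on every table.*

*(ii) There is a set $\Sigma$ of FDs between single attributes such that, for $n=Dd$, every $\Sigma$-safe mechanism with any estimator has worst-case error at least $\mathrm{Del}/80-o(1)$.*

The mechanism in (ii) may be designed with knowledge of $\Sigma$.

### 3.1 Rigid Tables

A *typing* is a map $\tau:\mathcal A\to\{1,2\}$. Let $\Sigma_\tau$ consist of the FDs $A\to B$ with $\tau(A)=\tau(B)$. In a table satisfying $\Sigma_\tau$, any two columns of the same type differ by a permutation of $[d]$.

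**DEFINITION 3.** (Rigidity) *A table satisfying $\Sigma_\tau$ is rigid if the following holds for all attributes $A,B$ of different types. Write $z_r=t_r[A,B]$. For every pair $\gamma$ of permutations of $[d]$, acting coordinatewise, at most $6d$ indices $r$ satisfy $\gamma z_r=z_s$ for some $s\ne r$.*

Taking $\gamma$ to be the identity shows that all but $6d$ rows have a unique $(A,B)$-value.

**LEMMA 1.** *A uniformly random table satisfying $\Sigma_\tau$ is spread and rigid with probability $1-o(1)$.*

The proof is in Appendix A.1. Rigidity limits how two tables can overlap. Below, rows are distinguished by their indices.

**LEMMA 2.** (Linking) *Let $T,T'$ be rigid. Let $V=(A,B)$ and $V'=(S,C)$, where $\tau(A)=\tau(S)\ne\tau(B)=\tau(C)$.*

*(i) At most $12d$ rows of $T'$ agree with one row of $T$ on $V$ and with a different row of $T$ on $V'$.*

*(ii) At most $6d$ rows of $T'$ agree on $V$ with a row of $T$ that agrees on $V'$ with another row of $T'$.*

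PROOF. Let $F,F'$ be pairs of permutations carrying $V$-values to $V'$-values in $T,T'$, respectively.

(i) Suppose $t'[V]=t_r[V]$ and $t'[V']=t_s[V']$ with $s\ne r$. Then $F^{-1}F'(t_r[V])=t_s[V]$. Rigidity of $T$ leaves at most $6d$ choices of $r$, and hence of $t'[V]$. These account for at most $6d$ rows of $T'$ with unique $V$-values. At most $6d$ rows of $T'$ have non-unique $V$-values.

(ii) Suppose $t'_r[V]=t[V]$ and $t[V']=t'_s[V']$ with $s\ne r$. Then $F'^{-1}F(t'_r[V])=t'_s[V]$, and rigidity of $T'$ applies. □

### 3.2 The Resampling Argument

Fix a $\Sigma_\tau$-safe mechanism and an estimator, and run the following experiment.

1. Draw $T$ from the adversary's prior and let $y=M(T)$.
2. Draw $T'$ from the posterior given $y$, conditionally independently of $T$.
3. Let $t'$ be a uniformly random row of $T'$.

Then $(T',y)$ has the same distribution as $(T,y)$, so both tables are spread and rigid with probability $1-o(1)$. Given $(T,y)$, the row $t'$ has distribution $b_y$. Define
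$$e_W=\mathbb E\|p_T^W-q^W\|,\qquad \mu(A,B)=\Pr\{t'[A,B]\text{ does not occur in }T\}.$$
The query that counts rows whose $(A,B)$-value is absent from $T$ has answer zero on $T$. So for $A,B\in W$, the triangle inequality gives
$$\mu(A,B)\le\mathbb E\|p_T^W-p_{T'}^W\|\le2e_W.\tag{2}$$

**LEMMA 3.** *Let $A,S$ be conflicting attributes of the same type. Then $\mu(A,S)\ge1/2-o(1)$. If $B,C$ have the other type, then $\mu(A,B)+\mu(S,C)\ge2/5-o(1)$.*

PROOF. By symmetry, assume $A$ is on the left of a rule protecting $S$. In $T$, column $S$ is a function of column $A$. When $T$ is spread, (1) applies to $b_y$ and this function. Hence $\mu(A,S)\ge1-1/\ell-o(1)$.

Suppose $t'[A,B]$ and $t'[S,C]$ occur in $T$ but $t'[A,S]$ does not. The two occurrences are then in different rows. By Lemma 2(i), this has probability at most $12/D+o(1)$. Therefore
$$\mu(A,S)\le\mu(A,B)+\mu(S,C)+1/10+o(1).\qquad\square$$

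### 3.3 Choosing the Dependencies

Call a nonnegative vector $(x_W)$ a *$\tau$-cover* if, for all conflicting $A,S$ of the same type:

- $x_W\ge1$ whenever $A,S\in W$;
- $x_W+x_{W'}\ge1$ whenever $A\in W$, $S\in W'$, and each of $W,W'$ contains an attribute of the other type.

**LEMMA 4.** *For some typing $\tau$, every $\tau$-cover satisfies $\sum_W\omega_Wx_W\ge\mathrm{Del}/16$.*

PROOF. Take a minimum-weight cover for each typing, and let $\bar x$ be their average over a uniformly random typing. If $W$ contains a conflicting pair, then $\bar x_W\ge1/2$.

Let $K$ be the union of the sets $W$ with $\bar x_W<1/16$. Suppose $A,S\in K$ conflict, and choose such sets $W\ni A$ and $W'\ni S$. Neither set contains a conflicting pair. So we can pick $B\in W$ and $C\in W'$, both outside $\{A,S\}$. With probability at least $1/8$,
$$\tau(A)=\tau(S)\ne\tau(B)=\tau(C).$$
This gives $\bar x_W+\bar x_{W'}\ge1/8$, a contradiction.

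Thus $K$ is conflict-free, and $\mathrm{Del}\le16\sum_W\omega_W\bar x_W$. Some typing has minimum cover weight at least the average. □

PROOF OF THEOREM 3.1. (i) Publish the projection on an optimal set $K$, as a multiset. The prior and the output are invariant under reordering rows, and under permuting the values of any column outside $K$. So the posterior of each row is $p_T^K$, with independent uniform values outside $K$.

Consider a rule $Q\nrightarrow S$ and a spread table, whose existence implies $d\ge2\ell$. If $S\notin K$, then $S$ is uniform and independent of $Q$. If $S\in K$, then $Q\cap K=\emptyset$, so $S$ is independent of $Q$ and has probabilities at most $1/(2\ell)$. The rule holds in both cases. Every $W\subseteq K$ is answered exactly.

(ii) Take $\Sigma=\Sigma_\tau$ with $\tau$ from Lemma 4. By (2) and Lemma 3, the vector $(5e_W+o(1))$ is a $\tau$-cover. The expected error under the prior is thus at least $\mathrm{Del}/80-o(1)$. Tables that are not spread contribute $o(1)$, so some spread table attains the bound. □

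### 3.4 A Sharp Example

Take attributes $A_1,B_1,\dots,A_k,B_k$ with $k\ge2$. Give each $W_j=\{A_j,B_j\}$ weight $1/k$, and impose the rules $\mathcal A\setminus W_j\nrightarrow A_j$. The $k$ projections on the sets $W_j$ are in GNF and have error zero.

**THEOREM 3.2.** *For this family, one mechanism is $\Sigma$-safe for all $\Sigma$ and has error at most $1-1/\ell$. Conversely, for every $\eta>0$ there are $k$, $D$ and $\Sigma$ such that, for $n=Dd$ and all large $d$, every $\Sigma$-safe mechanism with any estimator has worst-case error at least $1-1/\ell-\eta$.*

PROOF. *Upper bound.* Add to each column $A_j$, modulo $d$, an independent secret shift uniform in $\{0,\dots,\ell-1\}$, and publish the table. The prior is shift-invariant, so the shifts are independent of the output. In each row's posterior, $A_j$ is therefore uniform on $\ell$ values and independent of the other attributes. Also $b_y^{W_j}\ge p_T^{W_j}/\ell$ pointwise, so the belief has error at most $1-1/\ell$.

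*Lower bound.* Give the $A_j$ one type and the $B_j$ the other, and run the experiment of §3.2. Two rows *meet in $j$* if they agree on $W_j$. Call a row of $T'$ *ambiguous* if it meets two rows of $T$, or meets a row of $T$ that meets another row of $T'$. Put $\varepsilon=18k^2/D$. By Lemma 2, applied to all pairs $W_i,W_{i'}$, the row $t'$ is ambiguous with probability at most $\varepsilon+o(1)$.

Fix $j$. For $v\in[d]^2$, let $w(v)=\min\{1,nq^{W_j}(v)\}$, and let $\rho(v)$ be the probability, given $y$, that $v$ occurs as a $W_j$-value in $T$. Set
$$a_j=\mathbb E\Big[\frac1n\sum_vw(v)\rho(v)\Big].$$
A rigid table has at most $6d\le\varepsilon n$ rows with non-unique $W_j$-values. Since $1-\|p-q\|=\sum_v\min\{p(v),q(v)\}$, we get
$$1-e_{W_j}\le a_j+\varepsilon+o(1),\qquad \mathbb E\Big[\frac1n\sum_sw(t_s[W_j])\Big]\le a_j+\varepsilon+o(1).\tag{3}$$
We have $\sum_vw(v)\le n$, and $T,T'$ are independent given $y$. By Cauchy–Schwarz,
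$$a_j^2\le\mathbb E\Big[\frac1n\sum_vw(v)\rho(v)^2\Big]\le\mathbb E\big[w(t'[W_j])\,\mathbf 1\{t'\text{ meets a row of }T\text{ in }j\}\big].\tag{4}$$

Let $\phi$ be the first row of $T$ that $t'$ meets in some $i\ne j$. Put $Z=w(\phi[W_j])$, or $Z=0$ if there is no such row. Given $(T,y)$, both depend only on the values of $t'$ outside $W_j$. The rule protecting $A_j$ therefore gives
$$\mathbb E\big[Z\,\mathbf 1\{t'[A_j]=\phi[A_j]\}\big]\le\mathbb E[Z]/\ell+o(1).\tag{5}$$
No two unambiguous rows have the same $\phi$. Hence $\mathbb E[Z]\le a_j+2\varepsilon+o(1)$ by (3).

Let $u_j$ be the probability that $j$ is the only index in which $t'$ meets a row of $T$. Then $\sum_ju_j\le1$. If $t'$ is unambiguous and meets rows of $T$ both in $j$ and in another index, it meets $\phi$ in $j$. So (4) and (5) yield
$$a_j^2\le u_j+\varepsilon+(a_j+2\varepsilon)/\ell+o(1).$$
By convexity, the average $a$ of the $a_j$ satisfies $a^2\le a/\ell+1/k+2\varepsilon+o(1)$. Thus $a\le1/\ell+\sqrt{1/k+2\varepsilon}+o(1)$. By (3), the expected error is at least
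$$1-1/\ell-\sqrt{1/k+2\varepsilon}-\varepsilon-o(1).$$
Choose $k$ large and then $D$ large, and pass to a spread table as before. □

## 4. GNF WITHOUT FUNCTIONAL DEPENDENCIES

Now let $\Sigma=\emptyset$ and $n=d\ge2\ell$. The *diagonal table* has one row $(v,\dots,v)$ for each $v\in[d]$. It is the table used in the NP-hardness proof of [11].

### 4.1 The Error of GNF

We restate GNF using the *incidence graph*, which joins each sub-table to its attributes. For each rule $Q\nrightarrow S$, either $S$ is disconnected from $Q$, or some *guardian* sub-table $G$ containing $S$ meets two conditions:

- Deleting the edge $(S,G)$ disconnects $S$ from $Q$.
- $G$ alone satisfies $Q_G\nrightarrow S$. Here $Q_G$ consists of the other attributes of $G$ that lie in $Q$ or are connected to $Q$ without using $G$.

Publishing the classes of a conflict-free partition as separate multisets is in GNF. It is $\emptyset$-safe, since the classes are independent in each row's posterior. The best partition has error at most Cut on every table.

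Overlapping sub-tables gain at most a factor of two in the worst case. In a *bucketized GNF release*, each sub-table is either verbatim or anonymized by anatomy [20]. Anatomy groups the rows into buckets of at least $\ell$ rows and, within each bucket, separates one designated attribute from the others. The estimate is the maximum-entropy distribution consistent with the release, following [11, 13].

**LEMMA 5.** *Every bucketized GNF release of the diagonal table has error at least $(1-1/\ell)\,\mathrm{Cut}$.*

The proof is in Appendix A.2.

### 4.2 Near-Optimality of GNF

**THEOREM 4.1.** *Let $L=\lceil\log_\ell\sigma\rceil+2$. If a distribution $q$ satisfies all rules, then its marginals have error at least $\mathrm{Cut}/(3L)$ on the diagonal table.*

PROOF. Let $X\sim q$, and let $\delta_W$ be the probability that $X$ is not constant on $W$. The error on $W$ is at least $\delta_W$. It suffices to construct a random conflict-free partition that splits each $W$ with probability at most $3L\delta_W$.

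Draw $L$ independent samples from $q$, and write $A\sim B$ if attributes $A,B$ agree in all of them. Independently, draw $\theta$ uniformly from the interval $(1/\ell,\ (1+1/L)/\ell)$. For each right-hand side $S$, put
$$\kappa_S(A)=\Pr\{X_A=X_S\},\qquad U_S=\{A: A\sim S,\ \kappa_S(A)>\theta\}.$$
Refine the classes of $\sim$ by membership in every $U_S$. We have $S\in U_S$. By (1), $U_S$ avoids the left side of every rule protecting $S$. So the partition is conflict-free.

The relation $\sim$ splits $W$ with probability at most $L\delta_W$. If it does not, then $U_S$ splits $W$ only if all of $W$ is equivalent to $S$ and
$$\min_W\kappa_S\le\theta<\max_W\kappa_S.$$
These two extremes differ by at most $\delta_W$, so the condition on $\theta$ has probability at most $L\ell\delta_W$. It also requires $\min_W\kappa_S\le(1+1/L)/\ell$. In that case the minimizing attribute is equivalent to $S$ with probability at most $e\ell^{-L}$, independently of $\theta$. In total, $W$ is split with probability at most
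$$L\delta_W+\sigma\cdot L\ell\delta_W\cdot e\ell^{-L}\le(1+e/\ell)L\delta_W\le3L\delta_W.\qquad\square$$

The theorem covers every $\emptyset$-safe mechanism whose estimate is its belief. It also extends to arbitrary estimators that never fail.

**COROLLARY 4.1.1.** *If an $\emptyset$-safe mechanism and an estimator have error at most $\epsilon$ with probability one on every table, then $\epsilon\ge\mathrm{Cut}/(6L)$.*

PROOF. Take an output $y$ of the diagonal table. Every table that can produce $y$ is within error $\epsilon$ of the estimate. By convexity, so is $b_y$. Thus $b_y$ has error at most $2\epsilon$ on the diagonal table, and Theorem 4.1 applies. □

### 4.3 Tightness

**THEOREM 4.2.** *For every $\ell\ge2$ and $h\ge1$, there are rules and a workload with $\sigma=2^h$ such that:*

*(i) every bucketized GNF release of the diagonal table has error at least $0.09$;*

*(ii) an $\emptyset$-safe mechanism, with its belief as the estimate, always has error $O(\log\ell/\log\sigma)$ on every table.*

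PROOF. The attributes are the vertices of the cube $\{0,1\}^h$. The workload consists of its edges, equally weighted. Impose $A\nrightarrow S$ whenever the Hamming distance between $A$ and $S$ is at least $h/4$.

(i) A conflict-free class lies in a ball of radius $h/4$. It thus has at most $2^{H(1/4)h}\le2^{0.82h}$ vertices, where $H$ is binary entropy. Any set of $N$ cube vertices spans at most $\frac12N\log_2N$ edges [9]. Summing over classes, at most a $0.82$ fraction of the $h2^{h-1}$ edges is unsplit. So $\mathrm{Cut}\ge0.18$, and Lemma 5 applies.

(ii) Choose $g=\lceil\log_{4/3}(2\ell)\rceil$ independent uniform coordinates, and partition the attributes by their values on these coordinates. Shuffle the rows of each class independently. Publish the result $Y$ as one table, keeping the partition and the shuffles secret.

For each secret, $T\mapsto Y$ is a bijection on tables. Under the uniform prior, the secret is therefore independent of $Y$. Each row has posterior
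$$b_Y=\mathbb E_{\mathcal P}\prod_{K\in\mathcal P}p_Y^K,$$
where $\mathcal P$ is a fresh random partition of the same kind.

Conflicting attributes share a class with probability at most $(3/4)^g\le1/(2\ell)$. If $T$ is spread, so is $Y$, and
$$b_Y(A=u,S=s)\le\frac{p_Y^A(u)}{2\ell}+p_Y^A(u)\,p_Y^S(s)\le\frac{b_Y(A=u)}{\ell}.$$
So the mechanism is safe.

The actual partition splits at most a $g/h$ fraction of the edges. For every other edge $W$, we have $p_Y^W=p_T^W$, and the fresh partition splits $W$ with probability at most $g/h$. The error is at most $2g/h$. □

## 5. RELATED WORK

Jin et al. [11] introduced GNF and the FD problem. They proved utility optimization NP-hard and gave heuristics without approximation guarantees. The closest work on FDs is by Wang and Liu [19], who give an FD-based attack and anonymization algorithms for their $(d,\ell)$-inference model. Biskup et al. [1] and De Capitani di Vimercati et al. [6] study inference from fragmented tables under background constraints. These works analyze particular forms of release. We know of no earlier lower bound against FD adversaries that covers all mechanisms.

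Both upper-bound strategies are known. Ciriani et al. study workload-aware fragmentation [3] and withholding attributes [4]. Brickell and Shmatikov [2] found experimentally that anonymization often does no better than trivially removing quasi-identifiers or sensitive attributes. Theorem 3.1 is a worst-case theorem in that spirit. General impossibility results such as [14] allow arbitrary priors, whereas ours is uniform subject to FDs.

Linking releases by their graph structure goes back to network de-anonymization [16, 18]. Lemma 1 is a version of the robust asymmetry of random graphs [17], and posterior resampling is a standard Bayesian device.

Theorem 4.1 is related to multicut rounding [7], including Günlük's bound in terms of a vertex cover of the demand graph [8]. Sampling from the estimate supplies the extra factor $1/\log\ell$. The mechanism of Theorem 4.2 combines coordinate sampling [10] with data swapping [5]. We do not claim that it resists adversaries who learn correlations from the release [12].

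## 6. CONCLUSION

In our model, the worst-case error of count queries is governed by attribute deletion when the adversary may know FDs and the number of rows is linear in a large domain size. Without FDs, and for rule-satisfying estimates, it is governed by decomposition up to a tight logarithmic factor. These bounds leave room for better results on particular tables, particular FD sets and other utility measures. The best constant in Theorem 3.1 remains open.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

We compare the uniform prior with a simpler model. Draw independent uniform points $x_1,\dots,x_n\in[d]^2$, and an independent uniform permutation $\pi_A$ for each attribute. Set $t_r[A]=\pi_A(x_r[\tau(A)])$.

Count the choices that produce a given table satisfying $\Sigma_\tau$. A type with $a\ge1$ attributes, whose columns use $j$ values each, contributes the factor
$$\frac{d!}{(d-j)!}\,((d-j)!)^a\ge d!,$$
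with equality when $j=d$. A type with no attributes contributes the constant $d^n$.

So tables using every value in every column have the least probability, say $p_0$, in this model. Together they have probability at least $(d!/d^d)^2\ge e^{-2d}$, as the first $d$ points may already use every value in both coordinates. There are thus at least $e^{-2d}/p_0$ tables satisfying $\Sigma_\tau$. For every set $E$ of tables,
$$\Pr_{\rm prior}(E)\le e^{2d}\Pr_{\rm model}(E).\tag{6}$$

In the model, a table fails to be spread with probability at most $|\mathcal A|\,d\,2^nd^{-n/(2\ell)}=d^{-\Omega(d)}$.

For rigidity, fix $A,B$ and $\gamma$. The $z_r$ are independent and uniform in $[d]^2$. Call $s$ *caught* if $z_s\in\{z_r,\gamma z_r,\gamma^{-1}z_r\}$ for some $r<s$. Given the earlier points, this has probability at most $3n/d^2=3D/d$. By a union bound, the probability that some $\gamma$ catches at least $3d$ indices is at most
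$$(d!)^2\,2^n(3D/d)^{3d}\le d^{-d}e^{O(d)}.$$

Suppose $r$ is not caught and $\gamma z_r=z_s$ with $s\ne r$. Then $s>r$, so $s$ is caught. Distinct uncaught indices have distinct points, and so give distinct $s$. The number of indices counted in Definition 3 is therefore at most twice the number caught. A union bound over $A,B$, followed by (6), finishes the proof. □

### A.2 Proof of Lemma 5

On the diagonal table, the buckets of a sub-table partition $[d]$ into sets of size at least $\ell$. The estimate $q$ is the unique maximum-entropy distribution of a row $X$ subject to three constraints:

- Each coordinate is uniform.
- Attributes published together verbatim are equal.
- Each designated attribute lies in the same bucket as the other attributes of its sub-table.

Call the edge between an anonymized sub-table and its designated attribute a *seal* if it is a bridge of the incidence graph. Delete all seals, and let $\mathcal P$ be the resulting partition of the attributes into components.

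*$\mathcal P$ is conflict-free.* Take a rule $Q\nrightarrow S$ and an attribute $A\in Q$ connected to $S$. Let $G$ be the guardian. Every path from $A$ to $S$ ends with the edge $(G,S)$. If $S$ is designated in $G$, this edge is a seal.

Otherwise, each such path enters $G$ from some $B\in Q_G$. The $\ell$-diversity [15] of $Q_G\nrightarrow S$ prevents $B$ and $S$ from appearing together verbatim. So $B$ is the designated attribute of $G$. Every path then uses the edge $(B,G)$, which is a seal. In both cases $\mathcal P$ separates $A$ from $S$.

*Attributes $A,B$ in different classes satisfy $q(X_A=X_B)\le1/\ell$.* Suppose they are connected. A path between them contains a seal, which separates them because it is a bridge. Split all attributes into those on the designated attribute's side of this seal and the rest. Let $Z$ be the bucket containing the designated value. It is a function of either side.

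Making the two sides independent given $Z$ preserves all constraints and does not decrease entropy. By uniqueness, they are already conditionally independent under $q$. Each bucket has probability at least $\ell/d$, and each value of $X_B$ has probability $1/d$. Hence $q(X_B=v\mid Z)\le1/\ell$ for all $v$, which gives the claim. If $A,B$ are disconnected, the same argument applies with constant $Z$.

Every workload set split by $\mathcal P$ thus has error at least $1-1/\ell$, and these sets have total weight at least Cut. □

## B. CONJUNCTIVE QUERIES

The queries in [11, §6] have the form $\bigwedge_{A\in W}(A\in U_A)$ with $U_A\subseteq[d]$. Replace $\|p_T^W-q^W\|$ by the largest error of such a query, divided by $n$.

**COROLLARY B.1.** *For $n=120d$, Theorem 3.1 holds for this error measure, with $80$ replaced by another absolute constant.*

PROOF. The upper bound is immediate. For the lower bound, write $e'_W$ for the new expected error on $W$. We need a substitute for (2).

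Call a value *heavy* if it occurs more than $\Delta$ times in its column. A column has at most $n/\Delta$ heavy values. In the model of Appendix A.1, they cover at least $n/10$ rows with probability at most $2^d2^n(120/\Delta)^{n/10}$. This is at most $e^{-3d}$ for a suitable absolute constant $\Delta$. By (6), with probability $1-o(1)$, heavy values cover fewer than $n/10$ rows in every column of $T'$.

Assume this holds, and suppose that $\nu$ rows of $T'$ have $(A,B)$-values absent from $T$. Let $N$ be the difference of the two $d\times d$ count matrices on $(A,B)$. At least $(\nu-n/10)/\Delta$ rows of $N$ are nonzero.

For a uniformly random $U_B\subseteq[d]$, each nonzero row has a nonzero integer sum over $U_B$ with probability at least $1/2$. Fix $U_B$ for which at least half do. Let $U_A$ consist of those rows whose sums have the more common sign. The query $A\in U_A\wedge B\in U_B$ then differs between $T$ and $T'$ by at least $(\nu-n/10)/(4\Delta)$.

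Taking expectations and using the triangle inequality,
$$\mu(A,B)\le1/10+8\Delta e'_W+o(1)\qquad\text{for }A,B\in W.$$
By Lemma 3, the vector $(40\Delta e'_W+o(1))$ is a $\tau$-cover. Lemma 4 gives error at least $\mathrm{Del}/(640\Delta)-o(1)$. □
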